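# Consistency Threshold and Singular Wishart Limit of the Minimum Covariance Determinant Estimator with Vanishing Coverage

Claude

*Autonomous unpublished manuscript*

The minimum covariance determinant (MCD) estimator uses the $h$ out of $n$ observations in $\mathbb R^p$ whose covariance matrix has the smallest determinant. We study it for fixed $p\ge2$ and $h/n\to0$. At the normal model its shape matrix is consistent if and only if $h/n^{4/(p+4)}\to\infty$, and then the known asymptotic variance of its off-diagonal elements remains valid. Below this threshold the selected points collapse onto a random hyperplane. For any density with a well separated, nondegenerate mode, and provided $h/(\log n)^7\to\infty$, the rescaled scatter matrix then converges to the singular Wishart distribution with $p-1$ degrees of freedom. It thus behaves like the covariance matrix of only $p$ normal observations. At the normal model the same limit holds for every fixed $h>p$.

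*AMS subject classifications:* 62F35, 62H12, 60G70.

*Key words and phrases:* Gaussian extremes; minimum covariance determinant estimator; mode estimation; singular Wishart distribution.

## 1. INTRODUCTION

The MCD estimator of Rousseeuw (1985) reports the mean and covariance matrix of the $h$ observations with the smallest generalized variance. Its asymptotic theory keeps the trimming proportion $\alpha=1-h/n$ away from one. Butler, Davies, and Jhun (1993) proved consistency, and Croux and Haesbroeck (1999; CH below) derived the influence function and the asymptotic variances of the scatter matrix. Cator and Lopuhaä (2010, 2012) established asymptotic normality at general distributions, and Paindaveine and Van Bever (2014) studied the shape matrix. Li and Jin (2026) obtained consistency uniformly for $h/n$ in compact subintervals of $[1/2,1)$.

CH allow any $0<\alpha<1$ and examine two limits. As $\alpha\to0$ they recover the classical covariance matrix. As $p\to\infty$ the Gaussian efficiency tends to $1-\alpha$, which they explain by likening the MCD to the covariance matrix of a random subsample of size $h$. A third limit, $\alpha\to1$, seems not to have been examined. Here the MCD looks for the tightest small cluster in the data, and its efficiency vanishes faster than $1-\alpha$. The number $N=n\times\text{efficiency}$ of classical observations that the MCD is worth may therefore tend to zero although $h\to\infty$. What does the MCD compute when it is nominally worth less than one observation?

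We show that $N$ separates two regimes. If $N\to\infty$, then at elliptical models the MCD shape behaves like that of a sample of size $N$, as the formulas of CH suggest. If $N\to0$, it behaves like that of a normal sample of size exactly $p$, which is singular. We prove this limit law for every density with a well separated, nondegenerate mode when $h/(\log n)^7\to\infty$, and at the normal model when $h$ is fixed. For the remaining values of $h$ we prove, at the normal model, that the shape degenerates.

Several earlier lines of work are related. Venter (1967) estimated a univariate mode from the shortest interval containing $h$ observations, and Sager (1979) proposed a multivariate analogue. Nearly flat groups of points are a known source of spurious maxima in normal mixture likelihoods (Day, 1969). For $p=2$ and $h=3$ the MCD subset is the smallest triangle, whose area was studied by Grimmett and Janson (2003). Our proof for fixed $h$ uses the same Poisson approximation, which goes back to Silverman and Brown (1978). Gaussian fields indexed by a compact family of elliptical filters were analyzed by Shafie *et al.* (2003). In our problem the family is not compact, and the limit law comes from its boundary. We have not found the threshold or the Wishart limit in this literature.

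Section 2 introduces the effective sample size and treats the case where it stays away from zero. Section 3 gives the Wishart limit, Section 4 deals with very small subsets, and Section 5 with reweighting. Section 6 concludes. The theorems are proved in the Appendix.

## 2. EFFECTIVE SAMPLE SIZE

Let $x_1,\dots,x_n$ be independent with density $f$ on $\mathbb R^p$, where $p\ge2$ is fixed, and let $p<h=h_n\le n$. For a subset $H$ of size $h$ write $T_H$ and $S_H$ for its mean and its covariance matrix with divisor $h$. The minimizer of $\det S_H$ is almost surely unique. Denote its mean and covariance matrix by $T_n$ and $S_n$, and its *shape* by
$$V_n=S_n/(\det S_n)^{1/p}.$$
We use the following assumption.

**(M)** There are a point $\mu$ and a positive definite matrix $A$ such that
$$f(x)=f(\mu)\{1-\tfrac12(x-\mu)^tA(x-\mu)+o(\|x-\mu\|^2)\}\qquad\text{as }x\to\mu,$$
and $\sup_{\|x-\mu\|>\delta}f(x)<f(\mu)$ for every $\delta>0$.

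By affine equivariance **we take $\mu=0$ and $A=I$ throughout**. The *elliptical model* is the case $f(x)=g(\|x\|^2)$, where $g$ has a continuous, strictly negative derivative on $[0,\infty)$ and $g'(0)=-g(0)/2$. The *normal model* is $N(0,I)$. In the elliptical model the MCD scatter estimator is $\hat\Sigma_n=c_\alpha S_n$, with the consistency factor $c_\alpha$ of CH.

Let $\kappa$ be the volume of the unit ball. Define $a$ and $N$ by
$$n f(0)\kappa a^p=h,\qquad N=\frac{ha^4}{(p+2)(p+4)}.\tag{2.1}$$
A ball of radius $a$ around the mode contains about $h$ observations, and $N$ is a constant multiple of $(h/n^{4/(p+4)})^{(p+4)/p}$. In the elliptical model, expanding the integrals in Theorem 1 of CH as $\alpha\to1$ gives
$$c_\alpha\sim(p+2)/a^2,\qquad n/\mathrm{ASV}(\Sigma_{ij},F)\sim N\quad(i\ne j).$$
We therefore call $N$ the *effective sample size*.

Let $\Theta$ be the set of pairs $\theta=(m,V)$ with $m\in\mathbb R^p$, $V$ positive definite and $\det V=1$. Put $\theta_0=(0,I)$ and
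$$z_\theta(y)=V^{-1/2}(y-m),\qquad k_\theta=(1-\|z_\theta\|^2)_+,\qquad Q(\theta)=(p+4)\|m\|^2+\operatorname{trace}V.$$
The function $Q$ has compact sublevel sets and is minimal only at $\theta_0$. Let $Z$ be the continuous centered Gaussian process on $\Theta$ with covariance
$$r(\theta,\theta')=\int k_\theta k_{\theta'}\,dy\Big/\int k_{\theta_0}^2\,dy.$$

**Theorem 1.** *Assume (M) and $h/n\to0$.*

(i) *If $N\to\infty$, then $(T_n/a,V_n)\to(0,I)$ in probability. In the elliptical model, moreover,*
$$\big(\sqrt{(p+4)N}\,T_n/a,\ \sqrt N(V_n-I)\big)\Rightarrow(\xi,G).$$
*Here $\xi\sim N(0,I)$, and $G$ is an independent centered Gaussian matrix with*
$$EG_{ij}G_{kl}=\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}-\tfrac2p\delta_{ij}\delta_{kl}.$$

(ii) *If $N\to N_0\in(0,\infty)$, then $(T_n/a,V_n)$ converges in distribution to the almost surely unique maximizer $(m^*,V^*)$ of $Z-\sqrt{N_0/8}\,Q$, and $P(V^*\ne I)>0$.*

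*Remark 1.* The matrix $G$ is also the limit for the shape of the classical covariance matrix of $N$ normal observations. Under the assumptions of Theorem 1 or of Theorem 2 below, the proofs give
$$(\det S_n)^{1/p}=(1+o_P(1))\,a^2/(p+2).\tag{2.2}$$
In the elliptical model, therefore, $\hat\Sigma_n$ equals $V_n$ times a scalar tending to one in probability. Thus the variance formula of CH for off-diagonal elements remains valid whenever $N\to\infty$.

## 3. LIMIT DISTRIBUTION BELOW THE THRESHOLD

Let $\xi,\xi_1,\dots,\xi_{p-1}$ be independent $N(0,I)$ vectors and put
$$W=\xi_1\xi_1^t+\dots+\xi_{p-1}\xi_{p-1}^t .$$
This singular Wishart matrix has the law of the centered sum of squares and products of $p$ standard normal observations. Our main result is the following.

**Theorem 2.** *Assume (M), $N\to0$ and $h/(\log n)^7\to\infty$. Put*
$$b=\frac p2\sqrt{N\log(1/N)},\qquad \beta=\frac{(p+4)b}{a^2}=\frac p2\sqrt{\frac{p+4}{p+2}\,h\log(1/N)} .$$
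*Then*
$$\Big(\sqrt\beta\,T_n,\ bV_n,\ \frac{p+2}{p+4}\,\beta S_n\Big)\Rightarrow(\xi,W,W).$$
*In the elliptical model, also $b\hat\Sigma_n\Rightarrow W$.*

*Remark 2.* Let $\ell_1>\dots>\ell_{p-1}$ be the positive eigenvalues of $W$. Since $\det V_n=1$, the eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ of $V_n$ satisfy
$$(b\lambda_1,\dots,b\lambda_{p-1},b^{1-p}\lambda_p)\Rightarrow\big(\ell_1,\dots,\ell_{p-1},(\ell_1\cdots\ell_{p-1})^{-1}\big).$$
So the shape explodes in $p-1$ directions and implodes in exactly one, which is asymptotically uniformly distributed. This happens without any contamination. The location estimator remains consistent, with error of order $(h\log(1/N))^{-1/4}$.

*Remark 3.* The mechanism can be described informally. Near the mode the density is almost constant, so all ellipsoids of a given volume have almost the same chance of holding an excess of points. The curvature of $f$ penalizes an ellipsoid by a factor $e^{-bQ/2}$. The winner is therefore drawn from the affine invariant measure on $\Theta$, weighted by this factor. For small $b$ the weighted measure, rescaled, concentrates near the matrices of rank $p-1$, where it becomes the Wishart law.

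## 4. VERY SMALL SUBSETS

The proof of Theorem 2 uses a Gaussian approximation, which is not available for very small $h$. At the normal model other arguments apply.

**Theorem 3.** *Consider the normal model.*

(i) *If $h>p$ is fixed, then $(\sqrt h\,T_n,\ hS_n)\Rightarrow(\xi,W)$.*

(ii) *If $p<h\le(\log n)^8$, then the condition number of $V_n$ tends to infinity in probability.*

For a subset chosen at random, $hS_H$ is Wishart with $h-1$ degrees of freedom. Part (i) says that minimizing the determinant removes exactly $h-p$ of them.

Every subsequence has a further subsequence covered by Theorem 1, Theorem 2 or Theorem 3(ii). This gives the threshold without any lower restriction on $h$.

**Corollary 1.** *At the normal model let $h>p$ and $h/n\to0$. Then $V_n\to I$ in probability if and only if $h/n^{4/(p+4)}\to\infty$. The condition number of $V_n$ tends to infinity in probability if and only if $h/n^{4/(p+4)}\to0$.*

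## 5. REWEIGHTED ESTIMATORS

CH show that reweighting raises the efficiency of the MCD considerably. A few such steps cannot undo the collapse, however. One step from $(T^0,\Sigma^0)$ keeps the points with squared distance at most $q_\delta$, and multiplies their covariance matrix by a constant $c_1$. Every retained point satisfies
$$(v^t(x_i-T^0))^2\le q_\delta\,v^t\Sigma^0v\qquad\text{for all }v,$$
so that $\Sigma^1\le c_1q_\delta\Sigma^0$. In the elliptical model and under the assumptions of Theorem 2, the smallest eigenvalue after $k$ steps from $(T_n,\hat\Sigma_n)$ is therefore $O_P((c_1q_\delta)^kb^{p-1})$. For fixed $\delta$ this tends to zero whenever $k=o(\log(1/N))$.

## 6. CONCLUSION

The efficiency computed by CH identifies exactly how small the MCD subset may be. At the normal model with $h/n\to0$, the shape is consistent precisely when $n$ times this efficiency tends to infinity. Below the threshold the estimator degenerates in a specific way, and in the range of Theorem 2 its limit law depends on the density only through the Hessian at the mode.

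One range remains open. If $h\to\infty$ with $h=O((\log n)^7)$, we have proved only that the shape degenerates, and only at the normal model. We expect the same Wishart limit there, with a different scaling. All results concern the exact minimizer, not the output of an algorithm such as that of Rousseeuw and Van Driessen (1999).

## 7. APPENDIX

The letters $c,C$ denote positive constants that may change from line to line. We write "w.h.p." for "with probability tending to one".

### Geometry of the parameter space

The volume preserving affine maps $y\mapsto By+v$ act transitively on $\Theta$ by $(m,V)\mapsto(Bm+v,BVB^t)$, and leave $r$ invariant. The map $\theta\mapsto k_\theta$ is an injective $C^1$ immersion into $L^2$. Hence $Z$ induces an invariant Riemannian metric, whose distance $\rho$ satisfies
$$2(1-r)\le\rho^2,\qquad 2(1-r)\sim\rho^2\quad\text{as }\rho\to0.\tag{7.1}$$
Balls in $\Theta$ refer to $\rho$.

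Write $V=LL^t$, with $L$ lower triangular with positive diagonal. The entries of $m$ and $L$ other than $L_{pp}=1/\prod_{i<p}L_{ii}$ form a global chart of dimension $d=p+p(p+1)/2-1$. Invariance under translations and lower triangular $B$ determines the Riemannian volume:
$$d\mathrm{vol}=\mathrm{const}\cdot\prod_{i<p}L_{ii}^{\,p-1-i}\;dm\,dL.\tag{7.2}$$

Let $\mathcal S$ be the product of $\mathbb R^p$ and the closed cone of nonnegative definite matrices, and put $\pi_b\theta=(\sqrt b\,m,bV)\in\mathcal S$. Let $M_b=\int e^{-bQ/2}d\mathrm{vol}$. Let $\nu_b$ be the image under $\pi_b$ of the probability measure $M_b^{-1}e^{-bQ/2}d\mathrm{vol}$, and let $\nu$ be the law of $(\xi/\sqrt{p+4},W)$.

**Lemma 1.**

(i) *If $\rho=\rho(\theta,\theta')\le1$, then $\sup|k_\theta-k_{\theta'}|\le C\rho$, $\|m-m'\|\le C\rho\,Q(\theta)^{1/2}$ and $\|V-V'\|\le C\rho\,Q(\theta)$.*

(ii) *For $\delta\le1$, a $\delta$-separated subset of $\{Q\le s\}$ has at most $C\delta^{-d}s^{p^2/2}$ points.*

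(iii) *If $\rho(\theta,\theta_0)\le1$ and $r(\theta,\theta')\ge s>0$, then $Q(\theta')\le Cs^{-2(p-1)}$.*

(iv) *As $b\to0$, $M_b\sim cb^{-p^2/2}$ and $\nu_b\Rightarrow\nu$.*

*Proof.* Part (i) is clear for $\theta=\theta_0$. The general case follows by applying $y\mapsto m+V^{1/2}y$. In particular, $Q$ changes by at most a constant factor on a unit ball.

The measure (7.2) is homogeneous of degree $p^2$ in the coordinates, so $\mathrm{vol}\{Q\le s\}\le Cs^{p^2/2}$. Comparing volumes of disjoint balls gives (ii).

For (iii), the support of $k_\theta$ lies in a fixed Euclidean ball. That of $k_{\theta'}$ lies in a slab of width $2\lambda_{\min}(V')^{1/2}$, whence $s\le C\lambda_{\min}(V')^{1/2}$. Thus
$$\lambda_{\max}(V')\le\lambda_{\min}(V')^{1-p}\le Cs^{-2(p-1)}.$$
Since the supports meet, $\|m'\|\le C+\lambda_{\max}(V')^{1/2}$.

For (iv), put $\tilde m=\sqrt b\,m$ and $\tilde L=\sqrt b\,L$. Then $\tilde L_{pp}=b^{p/2}/\prod_{i<p}\tilde L_{ii}\to0$ pointwise. Dominated convergence in (7.2) gives the asymptotics of $M_b$. It also shows that in the limit the coordinates are independent, with
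$$\tilde m\sim N(0,I/(p+4)),\qquad \tilde L_{ij}\sim N(0,1)\ \ (i>j),\qquad \tilde L_{ii}^2\sim\chi^2_{p-i}\ \ (i<p),\qquad \tilde L_{pp}=0 .$$
This is the Bartlett decomposition of $W$. ▮

### Reduction to an empirical process

Put $y_i=x_i/a$ and $\varphi(y)=f(ay)/f(0)\le1$, so that $y_i$ has density $h\varphi/(n\kappa)$. Let $R(\theta)$ be the sum of the $h$ smallest values of $\|z_\theta(y_i)\|^2$. The arithmetic–geometric mean inequality gives
$$\sum_{i\in H}\|z_\theta(y_i)\|^2\ge hp\,a^{-2}(\det S_H)^{1/p},$$
with equality only if $m=T_H/a$ and $V$ is the shape of $S_H$. This yields the familiar characterization of the MCD: $\hat\theta=(T_n/a,V_n)$ is the minimizer of $R$, and $R(\hat\theta)=hp\,a^{-2}(\det S_n)^{1/p}$.

Elementary integration gives
$$\frac1\kappa\int k_\theta=\frac2{p+2},\qquad \sigma^2:=\frac1\kappa\int k_\theta^2=\frac8{(p+2)(p+4)},\qquad \frac1\kappa\int k_\theta\|y\|^2dy=\frac{2Q(\theta)}{(p+2)(p+4)}.\tag{7.3}$$
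Define
$$J_n(\theta)=\frac{hp/(p+2)-R(\theta)}{\sigma\sqrt h},\qquad X_n(\theta)=\frac{\sum_ik_\theta(y_i)-2h/(p+2)}{\sigma\sqrt h}=Z_n(\theta)-D_n(\theta),$$
where $Z_n$ is centered and
$$D_n(\theta)=\frac{\sqrt h}{\sigma\kappa}\int k_\theta(1-\varphi).$$
Then $\hat\theta$ maximizes $J_n$. Also (2.2) holds as soon as $J_n(\hat\theta)=o_P(\sqrt h)$.

**Lemma 2.** *Assume (M), $h/n\to0$ and $h/\log n\to\infty$.*

(i) *$D_n\ge c\min(\sqrt N Q,\sqrt h)$ on $\Theta$. Moreover, $D_n\sim\sqrt{N/8}\,Q$ uniformly on sets where $\sup a^2Q\to0$.*

(ii) *W.h.p., $\sup_\Theta|Z_n|\le C\sqrt{\log n}$.*

(iii) *$J_n\le X_n$ on $\Theta$. W.h.p., for all $\theta$ with $a^2Q\le c$,*
$$X_n-J_n\le C(NQ^2+\log n)/\sqrt h,$$
*and the $h$th smallest $\|z_\theta(y_i)\|^2$ is within $C(a^2Q+\sqrt{\log n/h})$ of $1$.*

*Proof.* On the support of $k_\theta$ we have $\|y\|^2\le2Q$. By (M),
$$1-\varphi(y)\ge c\min(a^2\|y\|^2,1)\ge c\|y\|^2\min(a^2,1/(2Q))$$
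there, and $1-\varphi(y)\sim a^2\|y\|^2/2$ as $ay\to0$. Now (7.3) gives (i).

Let $n_\theta(s)$ be the number of $i$ with $\|z_\theta(y_i)\|^2\le s$. For $s\le2$ its mean is at most $Ch$. Ellipsoids form a Vapnik–Chervonenkis class. By the relative deviation inequality (Boucheron, Bousquet, and Lugosi, 2005, Theorem 5.1), w.h.p.
$$|n_\theta(s)-En_\theta(s)|\le C\sqrt{h\log n}\qquad\text{for all }\theta\text{ and all }s\le2 .$$
Since $\sum_ik_\theta(y_i)=\int_0^1n_\theta(s)\,ds$, this proves (ii).

The quantity $h-R(\theta)$ is a sum of $h$ of the numbers $1-\|z_\theta(y_i)\|^2$, so $J_n\le X_n$. Next, $En_\theta(s)=hs^{p/2}(1-O(a^2Q))$ for $s\le2$. Take $\varepsilon=C_1(a^2Q+\sqrt{\log n/h})$ with $C_1$ large. If $\varepsilon\le1/2$, the deviation bound gives
$$n_\theta(1-\varepsilon)<h<n_\theta(1+\varepsilon),\qquad n_\theta(1+\varepsilon)-n_\theta(1-\varepsilon)\le Ch\varepsilon .$$
So $\sum_ik_\theta(y_i)$ and $h-R(\theta)$ differ by at most $Ch\varepsilon$ terms, each of size at most $\varepsilon$. This proves (iii). ▮

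*Proof of Theorem 1.* Here $h\ge cn^{4/(p+4)}$ and $N=o(h)$. As $\theta$ ranges over a unit ball, the kernels $k_\theta$ are supported in one ellipsoid containing $O(h)$ of the $y_i$ on average. By Lemma 1(i) and Rosenthal's inequality, on that ball
$$E|Z_n(\theta)|^q\le C_q,\qquad E|Z_n(\theta)-Z_n(\theta')|^q\le C_q\,\rho(\theta,\theta')^q\qquad(q\ge2).$$
Kolmogorov's criterion shows that $Z_n$ is tight on the ball. It also bounds every moment of its supremum, uniformly over all unit balls. Taking $q\ge p^2$ and using Lemma 1(ii), we obtain
$$E\sup_{Q\le s}|Z_n|\le C\sqrt s\qquad(s\ge1).\tag{7.4}$$
The same bound holds for $Z$. Lindeberg's theorem now gives $Z_n\Rightarrow Z$ uniformly on compact sets.

By Lemma 2, $J_n(\theta_0)\ge-O_P(\sqrt N)$. Where $\sqrt NQ\ge\sqrt h$ we have $J_n\le-c\sqrt h$ w.h.p., and elsewhere $J_n\le Z_n-c\sqrt NQ$. Apply Markov's inequality and (7.4) on the shells $2^j\le Q<2^{j+1}$. This shows that $Q(\hat\theta)=O_P(1)$. On compact sets Lemma 2 gives, uniformly,
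$$J_n=Z_n-\sqrt{N/8}\,Q+o_P(\sqrt N).$$
This proves (2.2) and, if $N\to\infty$, also $\hat\theta\to\theta_0$ in probability.

Suppose $N\to N_0$. By (7.4), $Z-\sqrt{N_0/8}\,Q\to-\infty$ almost surely as $Q\to\infty$. Its maximizer is unique, since a continuous Gaussian process with nondegenerate increments almost surely does not attain its supremum twice (Kim and Pollard, 1990, Lemma 2.6). The argmax theorem gives the convergence in (ii).

Now take $\theta_1$ with $V_1\ne I$. Adding $t\,r(\theta_1,\cdot)$ to $Z$ gives an equivalent law, by the Cameron–Martin theorem. The resulting maximizer tends to $\theta_1$ as $t\to\infty$. Hence $P(V^*\ne I)>0$.

It remains to prove asymptotic normality in the elliptical model. Put $\psi(z)=(z,\ zz^t-\|z\|^2I/p)$ and
$$\Psi_n(\theta,s)=h^{-1/2}\sum_i\psi(z_\theta(y_i))\,\mathbf 1\{\|z_\theta(y_i)\|^2\le s\}.$$
Let $\hat s$ be the $h$th smallest squared distance at $\hat\theta$. By uniqueness, the MCD subset consists exactly of the points with squared distance at most $\hat s$. So $\Psi_n(\hat\theta,\hat s)=0$, and $\hat s\to1$ in probability by Lemma 2(iii).

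Near $(\theta_0,1)$ the summands form a bounded class of Vapnik–Chervonenkis type. They are supported in a fixed ball and are $L^2$-continuous in $(\theta,s)$. Hence $\Psi_n-E\Psi_n$ is asymptotically equicontinuous (van der Vaart and Wellner, 1996, Theorem 2.11.22). By spherical symmetry $E\Psi_n(\theta_0,s)=0$, so
$$E\Psi_n(\theta,s)=\frac{\sqrt h}{\kappa}\int_{\|z\|^2\le s}\psi(z)\{\varphi(m+V^{1/2}z)-\varphi(z)\}\,dz .$$
We have $\nabla\varphi(y)=-a^2y(1+o(1))$ uniformly on compact sets, and $\operatorname{trace}(V-I)=O(\|V-I\|^2)$. Therefore, as $(\theta,s)\to(\theta_0,1)$ and $n\to\infty$,
$$E\Psi_n(\theta,s)=-\sqrt h\,a^2\Big\{\Big(\frac m{p+2},\ \frac{V-I}{(p+2)(p+4)}\Big)+o(\|\theta-\theta_0\|)\Big\}.$$
Finally, Lindeberg's theorem gives
$$\Psi_n(\theta_0,1)\Rightarrow\big(\xi/\sqrt{p+2},\ G/\sqrt{(p+2)(p+4)}\big).$$
Substituting into $\Psi_n(\hat\theta,\hat s)=0$ completes the proof. ▮

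### Extremes of the Gaussian process

Put $\lambda(u)=(2\pi)^{-(d+1)/2}u^{d-1}e^{-u^2/2}$. We use two known results.

First, (7.1) implies that for every finite union $U$ of closed cubes in the chart,
$$P(\max_UZ>u)\sim\mathrm{vol}(U)\,\lambda(u)\qquad(u\to\infty).\tag{7.5}$$
See Chan and Lai (2006, Theorem 2.1), restated in Cheng (2017, Theorem 3.3). By invariance, (7.5) is uniform over all affine images of finitely many such sets.

The second is the normal comparison lemma (Leadbetter, Lindgren, and Rootzén, 1983, Theorem 4.2.1). Consider two standardized normal vectors with correlations $r'_{kl}$ and $r''_{kl}$, and put $\bar r_{kl}=\max(|r'_{kl}|,|r''_{kl}|)$. Their distribution functions at $(u_k)$ differ by at most
$$\sum_{r'_{kl}\ne r''_{kl}}\frac{|r'_{kl}-r''_{kl}|}{(1-\bar r_{kl}^2)^{1/2}}\exp\Big(-\frac{u_k^2+u_l^2}{2(1+\bar r_{kl})}\Big).$$

**Lemma 3.** *Let $b\to0$, and let $u\to\infty$ solve $\lambda(u)M_b=1$. Let $w$ be a bounded Lipschitz function on $\mathcal S$. Let $\Theta_b$ be sets which, for each $K$, eventually contain $\{bQ\le K\}$. If $v_b=w\circ\pi_b+bQ/2+o(1+bQ)$ uniformly on $\Theta_b$, then*
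$$P(Z\le u+v_b/u\text{ on }\Theta_b)\to\exp\Big(-\int e^{-w}d\nu\Big).$$

*Proof. Step 1: large values of $Q$.* Cover $\{bQ\ge K\}$ by unit balls whose centers form a $1$-separated subset of it. For $K$ large and $b$ small, $v_b\ge cbQ(\theta)$ on the part of $\Theta_b$ in the ball with center $\theta$. Also $\lambda(u+y/u)\le\lambda(u)e^{-y/2}$ for $y\ge0$ and $u$ large. By (7.5), the probability of an exceedance in this ball is at most $C\lambda(u)e^{-cbQ(\theta)}$.

By Lemma 1(ii) and (iv), at most $Cs^{p^2/2}M_b$ centers have $bQ\le s$. Summing over dyadic $s$, the probability of an exceedance in $\Theta_b\cap\{bQ\ge K\}$ tends to zero as $K\to\infty$, uniformly in small $b$.

*Step 2: cells.* Fix $K$ and $0<\eta<1$. Let $\theta_1,\dots,\theta_M$ be a maximal $\eta$-separated subset of $\{bQ\le K\}$. Then $M\le C_{K,\eta}M_b\le C_{K,\eta}e^{u^2/2}$. Let $B_j$ be the open ball of radius $\eta$ around $\theta_j$, minus the preceding balls. The $B_j$ are disjoint and cover $\{bQ\le K\}$. By Lemma 1(i), for small $b$ the function $v_b$ differs on $B_j$ by at most $C_K\eta$ from
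$$v_j=w(\pi_b\theta_j)+bQ(\theta_j)/2 .$$

Cover the unit ball around $\theta_0$ by a fixed finite grid of closed cubes of diameter at most $\gamma$. Carry this grid to $\theta_j$ by a volume preserving affine map. Let $U_j$ be the union of the cubes at distance at least $\gamma$ from the complement of $B_j$. Let $U_j'$ be the union of the other cubes meeting $B_j$. Then (7.5) holds uniformly for all $U_j$ and $U_j'$.

The set $U'_j$ lies within $2\gamma$ of a bounded number of spheres of radius $\eta$, and spheres are null sets. So for any $\varepsilon>0$ we can choose $\gamma$ such that $\mathrm{vol}(U_j')\le\varepsilon$ for all $j$. The probability of an exceedance in $\Theta_b\cap\bigcup_jU'_j$ is then at most $CM\varepsilon\lambda(u)\le C_{K,\eta}\varepsilon$.

*Step 3: asymptotic independence.* We claim that, for uniformly bounded numbers $t_j$,
$$P\big(\max_{U_j}Z\le u+t_j/u\text{ for all }j\big)=\exp\Big(-\lambda(u)\sum_j\mathrm{vol}(U_j)e^{-t_j}\Big)+o(1).\tag{7.6}$$
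Replace each $U_j$ by a $u^{-3}$-net with $O(u^{3d})$ points. By the Dudley and Borell inequalities, the oscillation of $Z$ on a ball of radius $u^{-3}$ exceeds $u^{-3/2}$ with probability $O(e^{-cu^3})$. So the replacement amounts to changing the $t_j$ by $o(1)$, up to a negligible event. If the nets carried independent blocks, (7.6) would follow from (7.5) and $\lambda(u+t/u)\sim e^{-t}\lambda(u)$.

Let $r_{ij}$ be the maximum of $r$ on $U_i\times U_j$. These sets are at least $\gamma$ apart. Invariance, continuity and Lemma 1(iii) give $0\le r_{ij}\le r_\gamma<1$. By the comparison lemma, making the blocks independent changes the probability by at most
$$Cu^{6d}\sum_{i\ne j}r_{ij}\exp\big(-u^2/(1+r_{ij})\big).\tag{7.7}$$
Fix $i$ and move $\theta_i$ to $\theta_0$. Lemma 1(ii) and (iii) show that at most $Cs^{-p^2(p-1)}$ indices $j$ have $r_{ij}\ge s$. Take $s=e^{-\tau u^2}$, with $\tau>0$ so small that
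$$\tfrac12+\tau p^2(p-1)<1/(1+r_\gamma).$$
The pairs with $r_{ij}\ge s$ then contribute $o(1)$ to (7.7). The others contribute at most $Cu^{6d}e^{u^2}s\,e^{-(1-s)u^2}=o(1)$. This proves (7.6).

*Step 4: conclusion.* Apply (7.6) with $t_j=v_j\pm C_K\eta$. Since $\lambda(u)=1/M_b$, the sum in the exponent is a Riemann sum for $\int e^{-w}d\nu_b$. Its error is at most
$$C_K\eta+C_{K,\eta}\varepsilon+C\,\nu_b\big(\pi_b\{bQ>K\}\big).$$
Use Lemma 1(iv) and Steps 1 and 2, and let successively $b\to0$, $\varepsilon\to0$, $\eta\to0$ and $K\to\infty$. ▮

*Proof of Theorem 2.* Define $u$ as in Lemma 3. By Lemma 1(iv),
$$u^2\sim p^2\log(1/b)\sim\tfrac12p^2\log(1/N),\qquad\text{so}\qquad u\sqrt{N/8}\sim b/2,\quad u=O(\sqrt{\log n}).$$
Put $\Theta_n=\{\sqrt NQ\le\log n\}$. This set eventually contains each $\{bQ\le K\}$, and $a^2Q\le C\log n/\sqrt h\to0$ on it. By Lemma 2:

- $uD_n\sim bQ/2$ uniformly on $\Theta_n$;
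- $\sup_{\Theta_n}(X_n-J_n)=O_P((\log n)^2/\sqrt h)=o_P(1/u)$;
- w.h.p., $J_n\le C\sqrt{\log n}-c\log n<0$ outside $\Theta_n$.

We next replace $Z_n$ by $Z$ on $\Theta_n$. By Lemma 1(ii), $\Theta_n$ has an $n^{-2}$-net $\mathcal N$ with at most $n^C$ points. Let $w$ be bounded and Lipschitz. Passing from $\Theta_n$ to $\mathcal N$ changes $Z_n$, $D_n$, $w\circ\pi_b$ and $Z$ uniformly by $o_P(1/u)$. This follows from Lemma 1(i) and, for $Z$, from the oscillation bound used above.

We use Proposition 2.1 of Chernozhukov, Chetverikov, and Kato (2017), in the following form. Consider $n$ independent, identically distributed, centered vectors in $\mathbb R^q$. Suppose their coordinates are bounded by $B\ge1$ and have variances between two fixed positive constants. Then, on rectangles, the law of their normalized sum differs from the normal law with the same covariance by at most $C(B^2\log^7(qn)/n)^{1/6}$.

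For $(Z_n(\theta))_{\theta\in\mathcal N}$ we can take $B=C\sqrt{n/h}$. The error is then $O((\log^7n/h)^{1/6})=o(1)$.

Let $\mathbb W$ be white noise with control measure $dy/\kappa$, and realize $Z(\theta)=\mathbb W(k_\theta)/\sigma$. The Gaussian process with the covariance of $Z_n$ is
$$\tilde Z_n(\theta)=\mathbb W\big(\sqrt\varphi\,(k_\theta-Ek_\theta(y_1))\big)/\sigma .$$
On $\Theta_n$ the standard deviation of $\tilde Z_n-Z$ is at most $C(\log n/\sqrt h+\sqrt{h/n})$. Since $h\le n^{4/(p+4)}$ eventually, it follows that $\max_{\mathcal N}|\tilde Z_n-Z|=o_P(1/u)$.

All these errors are absorbed by replacing $w$ with $w\pm o(1)$. Lemma 3, applied with $v_b=w\circ\pi_b+uD_n\pm o(1)$, therefore yields
$$P\big(u(J_n-u)\le w\circ\pi_b\text{ on }\Theta\big)\to\exp\Big(-\int e^{-w}d\nu\Big).\tag{7.8}$$

Let $E\subset\mathcal S$ be a $\nu$-continuity set with $0<\nu(E)<1$. By monotone approximation, (7.8) extends to $w=x\mathbf 1_E+x'\mathbf 1_{E^c}$. So the suprema of $u(J_n-u)$ over $\pi_b^{-1}E$ and over its complement converge jointly to independent Gumbel variables. Their locations are $\log\nu(E)$ and $\log\nu(E^c)$, and the first is the larger with probability $\nu(E)$. Hence $P(\pi_b\hat\theta\in E)\to\nu(E)$, which proves $\pi_b\hat\theta\Rightarrow\nu$.

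Finally, $J_n(\hat\theta)=O_P(u)=o_P(\sqrt h)$ gives (2.2), and with it the statements about $S_n$ and $\hat\Sigma_n$. ▮

### Very small subsets

*Proof of Theorem 3(i).* For a given $H$, write $hS_H=LL^t$ and $\Delta_H=\prod_iL_{ii}$. The observations in $H$ can be written as $T_H+Le_i$, where the $e_i^t$ are the rows of a uniformly distributed orthonormal $p$-frame orthogonal to $(1,\dots,1)^t$. The frame, $T_H$ and the entries of $L$ are independent, with $L_{ii}^2\sim\chi^2_{h-i}$ and $L_{ij}\sim N(0,1)$ for $i>j$.

The ratio $P(L_{pp}\le x)/x^{h-p}$ is bounded and has a positive limit as $x\to0$. By dominated convergence, $P(\Delta_H\le s)\sim cs^{h-p}$ as $s\to0$. In the limit, conditioning on $\Delta_H\le s$ sets $L_{pp}=0$ and weights the other variables by $\prod_{i<p}L_{ii}^{p-h}$. This turns $\chi^2_{h-i}$ into $\chi^2_{p-i}$. Conditionally, therefore,
$$\zeta_H:=(\sqrt h\,T_H,hS_H)\Rightarrow(\xi,W).$$

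Call $H$ *regular* if every $p$ of its points span a $(p-1)$-dimensional simplex of volume at least $\eta$. In the limiting configuration any $p$ points are almost surely affinely independent. So the conditional probability that $H$ is not regular vanishes as $s\to0$ and then $\eta\to0$.

Put $s_n=n^{-h/(h-p)}$. Let $E$ be a continuity set for the law of $(\xi,W)$, with probability $\varpi\in(0,1)$. Let $A_H$ be the event that
$$\Delta_H\le s_n\big(x\mathbf 1_E(\zeta_H)+x'\mathbf 1_{E^c}(\zeta_H)\big),$$
and let $A^\eta_H$ be the event that, in addition, $H$ is regular. Then
$$\sum_HP(A_H)\to\Lambda:=c'\{\varpi x^{h-p}+(1-\varpi)x'^{\,h-p}\},$$
and the irregular subsets contribute arbitrarily little when $\eta$ is small.

A simplex with $p+1$ vertices in $H'$ has volume at most $C\Delta_{H'}$. On $A^\eta_{H'}$, each point of $H'$ therefore lies within $C_\eta s_n$ of the hyperplane through any $p$ of the others. Suppose $|H\cap H'|=j$ with $1\le j<h$. Condition on the points of $H$ and, if $j<p$, on $p-j$ further points of $H'$. Each remaining point must fall in a given slab, so
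$$P(A_H^\eta\cap A^\eta_{H'})\le P(A_H)\,(C_\eta s_n)^{h-\max(j,p)} .$$
The sum over such pairs is $O(n^{-j})$ if $j\le p$, and $O((ns_n)^{h-j})$ if $j>p$. Both tend to zero. The sum of $P(A_H)P(A_{H'})$ over intersecting pairs is $O(1/n)$.

Events with disjoint index sets are independent. The Chen–Stein bound (Arratia, Goldstein, and Gordon, 1989, Theorem 1) thus shows that the number of events $A_H^\eta$ that occur is asymptotically Poisson. Letting $\eta\to0$ gives $P(\text{no }A_H\text{ occurs})\to e^{-\Lambda}$.

So the minima of $(\Delta_H/s_n)^{h-p}$ over $\zeta_H\in E$ and over $\zeta_H\notin E$ converge to independent exponential variables, with rates $c'\varpi$ and $c'(1-\varpi)$. The first is the smaller with probability $\varpi$. ▮

*Proof of Theorem 3(ii).* Let $\mathcal K$ be a compact set of shapes. We show that $P(V_n\in\mathcal K)\to0$. Let $B$ be the shear that adds $k$ times the second coordinate to the first. For a large integer $k$, the sets
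$$\mathcal K_j=B^j\mathcal K(B^j)^t,\qquad j\in\mathbb Z,$$
are disjoint.

Put $\delta=n^{-1/(4p)}$. W.h.p. the ball of radius $\delta^2$ around $0$ contains $h$ observations, so $\det S_n\le\delta^{4p}$. Let $\Delta_j$ be the smallest $\det S_H$ among the subsets with shape in $\mathcal K_j$ and $\det S_H\le\delta^{4p}$. Put $\Delta_j=\infty$ if there is no such subset. A subset attaining a finite $\Delta_j$ has diameter at most $C_j\sqrt h\,\delta^2$.

Partition $\mathbb R^p$ into cubes of side $\delta$, using a grid with an independent uniform shift. View each cube as a torus, and let $\Gamma$ act on it by $B$. Then $\Gamma$ is a bijection that preserves Lebesgue measure and moves points by at most $\delta\sqrt p$. It is piecewise affine with linear part $B$.

Given the grid, couple each $\Gamma x_i$ maximally with a standard normal $x_i'$, independently over $i$. Then
$$P(x_i'=\Gamma x_i\mid x_i,\text{grid})=\min\{1,f(\Gamma x_i)/f(x_i)\},$$
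and the same holds with the two samples interchanged and $\Gamma^{-1}$ in place of $\Gamma$. Each sample is standard normal and independent of the grid. W.h.p. all points have norm at most $\log n$.

Fix $j$. The subset attaining $\Delta_j$ fails to lie in one affine piece of $\Gamma$ with probability $O(\sqrt h\,\delta)$. One of its points fails to satisfy $x_i'=\Gamma x_i$ with probability $O(h\delta\log n)+o(1)$. Both bounds tend to zero. Outside these events, the second sample contains a subset with the same determinant and with shape in $\mathcal K_{j+1}$. With primes referring to the second sample, this gives $\Delta'_{j+1}\le\Delta_j$ w.h.p. Interchanging the samples gives the reverse inequality, so $\Delta'_{j+1}=\Delta_j$ w.h.p.

Fix an integer $M$. Let $E_i$ be the event that $\Delta_i<\Delta_j$ for all $j$ with $0<|j-i|\le M$. The two samples have the same law, so $P(E_{i+1})=P(E_i)+o(1)$. The events $E_0,\dots,E_M$ are disjoint. Since the MCD subset is unique,
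$$P(V_n\in\mathcal K)\le P(E_0)+o(1)\le\frac1{M+1}+o(1).$$
As $M$ is arbitrary, the proof is complete. ▮
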